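# Norm-based generalisation bounds for networks with maxima: max pooling and adversarial attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network whose filters have $\ell^1$ norm at most one can be learnt from a number of examples that is polynomial in the depth, logarithmic in the input dimension $d$, and independent of the number of filters. We determine what becomes of this guarantee under two common kinds of maximum.

(1) With ordinary $2\times2$ max pooling, convolutional networks of constant norm and constant margin have sample complexity $d^{\Theta(1)}$, whatever the learning algorithm. With average pooling, $\mathrm{polylog}(d)$ examples suffice. With a fixed number $m$ of max-pooling layers, the worst-case sample complexity is $(\log d)^{m+1}$ up to powers of $\log\log d$.

(2) Under $\ell^\infty$ attacks, bounds that hold uniformly over a norm ball need $\widetilde\Theta(d)$ examples, even without pooling. The lower bound holds on every distribution whose samples are not near-duplicates.

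Both separations are exponential. They come from viewing a maximum as a prover, in an interactive proof for pooling and in a probabilistically checkable proof for attacks.

## 1 Introduction

Neural networks often generalise with far more parameters than training examples. A standard explanation, due to Bartlett (1998), is that capacity depends on the size of the weights and not on their number. The explanation is most complete when the $\ell^1$ norm of each neuron's incoming weights is bounded. The resulting bounds ignore the width entirely and depend only logarithmically on the input dimension (Golowich et al. 2018).

Ledent et al. (2021) asked for guarantees of this kind for convolutional neural networks (CNNs). They noted that the $\ell^1$ theory counts a shared filter once but does not cover pooling. Their own bounds cover pooling at a logarithmic cost in the image size, but add up the norms of all the filters in a layer. Mustafa et al. (2022) applied a similar covering method to a maximum over adversarial perturbations, and incurred a factor $\sqrt d$. Two questions remain.

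(1) Is there a bound for max-pooled CNNs that is logarithmic in the image size and independent of the number of filters?

(2) Does the size of the weights control robust generalisation without a polynomial dependence on $d$?

Positive answers would be plausible. A maximum is $1$-Lipschitz in $\ell^\infty$, the geometry in which $\ell^1$-bounded neurons are contractions. The first statement holds for one hidden layer, and the second holds for linear classifiers.

We show that both answers are negative and determine the correct orders of growth. For question (1), we obtain the exact power of $\log d$ for each fixed number of pooling layers, and a power of $d$ for the usual architecture with $2\times2$ windows. For question (2), the sample size must be linear in $d$ up to logarithmic factors.

## 2 Related Work

Write $\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\frac1n\mathbb E\sup_{f\in\mathcal F}\sum_i\varsigma_if(x_i)$, where $x_i\in[-1,1]^d$ and the $\varsigma_i$ are independent random signs. Consider ReLU networks of depth $L$, without offsets or pooling, whose rows satisfy $\prod_l\max_c\|A^l_c\|_1\le R$. Improving on Bartlett and Mendelson (2002), Golowich et al. (2018) proved
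$$\mathfrak R_n=O\big(R\sqrt{(L+\log d)/n}\big).$$

For max pooling, Sun et al. (2016) lose a factor of the window size at every layer, as does the path norm of Gonon et al. (2024). The accumulated factor is polynomial in the image size. Ledent et al. (2021) avoid it by summing over filters, and Long and Sedghi (2020) by counting parameters. Vardi et al. (2022) showed that one max-pooling layer forces a logarithmic dependence on the number of positions. We know of no earlier superlogarithmic lower bound at constant norm and margin.

For $\ell^\infty$ attacks, Yin et al. (2019) showed that an $\ell^1$ constraint removes the polynomial dependence on $d$ for linear classifiers, and suggested $\ell^1$ control as a remedy for networks. Their network bounds, like those of Khim and Loh (2018), concern surrogate losses. Bounds for the true robust loss of deep networks are polynomial in the width (Xiao et al. 2026), polynomial in the dimension (Mustafa et al. 2022), or involve the sum of the norms of all neurons (Xiao et al. 2024).

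Our lower bounds borrow from complexity theory. We use the sum-check technique of Lund et al. (1992), in a form familiar from streaming verification (Cormode et al. 2011). We also use competing provers (Feige and Kilian 1997) and short proofs of proximity (Ben-Sasson and Sudan 2008; Dinur 2007).

## 3 Contributions in a Nutshell

**Notation.** Inputs lie in $[-1,1]^d$, where $d\ge2$ counts pixels times channels. Labels lie in $\{\pm1\}$. The letter $C$ denotes absolute constants, and $\sigma$ is the ReLU.

At position $u$, channel $c$ of a layer computes
$$b_c+\sum_{o,c'}A_{c,(o,c')}\,h_{c'}(p_o(u)).$$
The patch $(p_o(u))_o$ has at most $d$ positions and may include zero padding. Each layer except the last is followed by $\sigma$, and optionally by max pooling within each channel. The last layer outputs one number.

An architecture fixes the positions, patches and pooling windows, but **not the numbers of hidden channels**. A fully connected layer has one output position. Average pooling can be absorbed into the next layer without increasing its $\ell^1$ norms.

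Let $\mathcal F(1)$ consist of the networks with $\|A_c\|_1\le1$ and $|b_c|\le1$ for every filter, and let $\mathcal F(R)=R\,\mathcal F(1)$. By homogeneity, $\mathcal F(R)$ contains every offset-free network with $\prod_l\max_c\|A^l_c\|_1\le R$. We write $\mathcal F_L(R)$ for the fully connected class with $L$ layers.

The *sample complexity* $n^*(\mathcal F,\gamma)$ is the least $n$ for which some learning rule has expected test error at most $1/8$ on every distribution that a member of $\mathcal F$ separates with margin $\gamma$. We use two standard facts.

- If $\mathcal F$ realises all labellings of $N$ points with margin $\gamma$, then $n^*\ge N/2$. To see this, label the points at random and sample them uniformly.
- If $\mathfrak R_n(\mathcal F)\le\gamma/16$, then $n^*\le n$. Indeed, by symmetrisation and contraction for the ramp loss, a rule that fits the sample with margin $\gamma$ has expected error at most $2\mathfrak R_n/\gamma$.

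### 3.1 Convolutional Neural Networks

**Theorem 1.** *Let $m\ge140$ and $d=4^m$. Consider networks on greyscale $2^m\times2^m$ images with $m$ blocks and a linear output. Each block consists of a $3\times3$ convolution with stride one and zero padding, a ReLU, and non-overlapping $2\times2$ max pooling. There is a set of at least $d^{1/280}$ images on which $\mathcal F(2^{10})$ realises every labelling with margin $1/3$, and*
$$\tfrac12\,d^{1/280}\;\le\; n^*\big(\mathcal F(2^{10}),1/3\big)\;\le\; C\,d\log^5d .$$
*With average pooling in place of max pooling, $n^*(\mathcal F(2^{10}),1/3)\le C\log^5d$.*

**Remarks:**

1. The lower bound applies to every learning rule.
2. The networks constructed have $W\le d$ channels per layer. Hence no sample complexity bound for max-pooled CNNs can be polynomial in $R/\gamma$, $L$, $\log d$ and $\log W$.
3. In terms of depth, the sample complexity is $2^{\Theta(m)}$, although the product of the norms is constant. The exponential factor that Golowich et al. removed for ReLU layers is therefore unavoidable for pooling layers.

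The upper bounds are cases of the following result.

**Theorem 2.** *Suppose an architecture has $L$ layers, $m$ of which are followed by max pooling over at most $Q$ positions. For $n\ge16$,*
$$\mathfrak R_n(\mathcal F(R))\le CRL^2\sqrt{\frac{\log d}{n}}\;\Lambda^m,\qquad \Lambda=\min\Big\{\sqrt Q,\;C\sqrt{\log(nQ)}\,\log\log(nQ)\,\log n\Big\}.$$

For large windows, each pooling layer thus multiplies the sample complexity by roughly $\log Q$ at most. All of these factors are needed.

**Theorem 3.** *Fix $m\ge1$. Consider images with $Q^m$ pixels and $Q$ channels, so that $d=Q^{m+1}$. Take $m$ blocks and a linear output, where each block is a $1\times1$ convolution, a ReLU, and max pooling over disjoint windows of size $Q$. There are constants $c_m,C_m>0$ such that, for all large $Q$,*
$$c_m\Big(\frac{\log d}{\log\log d}\Big)^{m+1}\le n^*\big(\mathcal F(1),1/4\big)\le C_m(\log d)^{m+1}(\log\log d)^{4m}.$$

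### 3.2 Fully Connected Networks under Attack

Let $U(x)=x+[-\epsilon,\epsilon]^d$, with $0<\epsilon<1$. The robust margin of $f$ at $(x,y)$ is $\min_{u\in U(x)}yf(u)$. Let $\mathrm{Err}_\epsilon(f)$ be the probability that it is at most $0$. Let $\widehat R_{\epsilon,\gamma}(f)$ be the fraction of training points at which it is below $\gamma$.

**Theorem 4.** *Let $d\ge d_0(\epsilon)$, $L\ge4$ and $n\le d/\log^Cd$. Take any points $x_1,\dots,x_n\in[-1,1]^d$, any probability measure $\mu$ on $[-1,1]^d$, and any $f\in\mathcal F_L(R)$. There are a network $f'\in\mathcal F_L(CL\epsilon^{-3}R)$ and a set $E$ with $\mu(E)\le d^{-1/2}$ such that:*

1. *$f'=f$ on every $U(x_i)$;*
2. *$f'(x)=f(x)$ for all $x\in[-1,1]^d\setminus E$;*
3. *$f'$ takes both positive and negative values on $U(x)$ whenever $x\in[-1,1]^d\setminus E$ and $\min_i\frac1d\|x-x_i\|_1\ge\epsilon$.*

**Remarks:**

1. The last condition excludes only test images whose *mean* pixel difference from some training image is below the attack radius.
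2. Suppose such near-duplicates are rare. Then $f'$ has the same robust training margins as $f$ and almost the same clean test accuracy, but its robust test accuracy is almost zero. Its norm exceeds that of $f$ by a factor independent of $d$ and $n$.

The threshold $n\approx d$ is correct, and in the worst case one hidden layer attains it.

**Theorem 5.** *(a) With probability at least $1-\delta$, every $f\in\mathcal F_L(R)$ satisfies*
$$\mathrm{Err}_\epsilon(f)\le\widehat R_{\epsilon,\gamma}(f)+\widetilde O\Big(\frac{L^2R}{\gamma}\sqrt{\frac dn}\Big)+\sqrt{\frac{8\log(2/\delta)}n},$$
*where $\widetilde O$ hides logarithms of $n$, $d$, $L$ and $R/\gamma$.*

*(b) If $R\epsilon\ge C\gamma$ and $d$ is large, there is a distribution such that every sample of size $n\le d/\log^Cd$ admits some $f\in\mathcal F_2(R)$ with $\widehat R_{\epsilon,\gamma}(f)=0$ and $\mathrm{Err}_\epsilon(f)\ge1/2$.*

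When $R\epsilon\le\gamma/2$, an attack changes margins by at most $\gamma/2$, and the usual logarithmic bounds apply. A constant factor in the norm therefore separates a dependence on $\log d$ from a dependence on $d$.

## 4 General proof strategy

The lower bounds for pooling rest on the following model.

**Definition (sketching game).** Fix a finite set $I$. A sketching game is a fixed finite sequence of events. Each event is either a *move*, in which a designated player, Max or Min, picks a letter of $[Q]$, or a *coin*, drawn independently and uniformly from a finite set.

The game is played for a given table $z\in\{0,1\}^I$ and index $i\in I$. Both players see $z$, $i$ and all earlier events. If $a$ lists the moves and $r$ lists the coins, Max receives
$$\Pi\big(i,a,\phi(z,r)\big)\in\{0,1\}.$$
The *sketch* $\phi(z,r)$ lies in a finite set $\Sigma$. We write $\mathrm{Val}(z,i)$ for the expected payoff under optimal play.

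The sketch may not depend on the moves. This restriction corresponds to weight sharing.

**Proposition 6.** *Consider a sketching game with $m$ moves that begins with a move by Max. Let $x_i$ be the image with pixels $a\in[Q]^m$, channels $v\in\Sigma$ and entries $\Pi(i,a,v)$. For each $z$ there is $f_z\in\mathcal F(1)$ with $f_z(x_i)=\mathrm{Val}(z,i)$ for all $i$. It has $m$ blocks, each made of a $1\times1$ convolution, a ReLU, and max pooling over the last letter of the position. Its output layer has no offset.*

*Proof.* We process the events backwards. At each stage, positions are the moves made so far, channels are the coins drawn so far, and the feature is the value of the game given that history.

Initially, channel $r$ copies the input channel $\phi(z,r)$. This is the same filter at every position. A coin is removed by averaging channels. A move by Max is removed by max pooling. A move by Min is removed by applying $h\mapsto1-h$, max pooling, and applying $h\mapsto1-h$ again.

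Consecutive affine maps merge into one $1\times1$ convolution whose filters have $\ell^1$ norm at most one and offset $0$ or $1$. All features lie in $[0,1]$, so the ReLUs have no effect. ∎

For $Q=4$, a word of $[4]^m$ is the quadtree address of a pixel, and the pooling is the usual $2\times2$ pooling. A choice from a set of size at most $Q^j$ can be encoded by $j$ moves of the same player.

We therefore want a short game whose value reveals $z_i$. In a sum-check protocol, Max claims that $z_i=1$, and each round converts his claim into one about a table of half the size. Over a fixed field, a false claim becomes true with constant probability per round, so the margin decays geometrically. A larger field repairs this but takes too many moves for Theorem 1.

We keep the field fixed and let Min shift the coin whenever it would rescue a false claim. She does so rarely, so her possible shift patterns index a table of at most the square root of the original size. We then recurse on that table. Appendix A gives the details.

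For the upper bounds we follow Ledent et al. in treating every (example, position) pair as a data point. Their covering bound applies to linear classes, and we need one for general classes. Say that $\mathcal H$ has *Gaussian constant $K$ up to $n$* if
$$\mathbb E\sup_{h\in\mathcal H}\sum_{i\le k}g_ih(\omega_i)\le K\sqrt k$$
for all $k\le n$ and all points $\omega_1,\dots,\omega_k$. Here the $g_i$ are independent standard Gaussians, and $n=\infty$ is allowed. Write $\mathcal N_\infty$ for the sup-norm covering number.

**Proposition 7** (after Rudelson and Vershynin 2006). *Let $\mathcal H$ map a set of $M$ points into $[-B,B]$ and have Gaussian constant $K$ up to $n$. Put $J=1+\lceil\log_2\log_2(8M)\rceil$. For every $t>0$ with $t\ge7JK/\sqrt n$,*
$$\log\mathcal N_\infty(\mathcal H,t)\le72\,(JK/t)^2\log\big(1+M(1+4JB/t)\big).$$

A proof is included in Appendix B.

For attacks, the perturbation writes a proof into the pixels, and the network checks it. We use the following theorem.

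**Proposition 8** (Dinur 2007, building on Ben-Sasson and Sudan 2008). *There is an absolute constant $\eta\in(0,1)$ with the following property. For every Boolean circuit with $s$ inputs and size at most $S$, where $S\ge\max(s,3)$, there is a 3-CNF formula $\Psi(v,\pi)$ in $s+p$ variables, with $p\le CS\log^CS$, such that:*

- *if the circuit accepts $v$, then some $\pi$ satisfies every clause;*
- *if $\Delta\le1$ and $v$ differs from every accepted string in at least $\Delta s$ places, then every $\pi$ violates at least a fraction $\eta\Delta$ of the clauses.*

This is Dinur's assignment tester of quasilinear size. Rewriting its constant-size constraints as clauses changes only the constants.

An average over clauses has constant norm however many clauses there are. In Theorem 4, the statement being proved is that the input is far from every training point. Appendix C gives the details.

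## 5 Remarks and comparison to recent work

Theorems 1 and 3 concern all learning rules. Theorems 4 and 5(b) concern bounds that hold over a whole norm ball, and hence rules that may return any robust interpolator in it.

This distinction matters. Montasser et al. (2019) gave abstract classes for which robust empirical risk minimisation fails, whereas Montasser (2026) and Hanneke and Shaeiri (2026) show that improper rules learn VC classes robustly with sample complexity linear in the VC dimension. Theorem 4 exhibits the failure for standard norm-bounded networks on essentially arbitrary data. It does not show that gradient-based training finds the bad network.

Li and Li (2023) construct robustly overfitting networks with $\widetilde O(nd)$ additional parameters, while Theorem 4 does so at a constant cost in norm. Adding a verifier to a classifier also appears in the backdoors of Goldwasser et al. (2022).

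We have not optimised the exponent $1/280$, and its true value remains open. The images in Theorems 1 and 3 are specially constructed.

## 6 Conclusion

Bounding the $\ell^1$ norm of each filter makes the sample complexity of a ReLU network nearly independent of its size. We have shown that max pooling breaks this principle for every learning rule, and that adversarial attacks break it for every bound that is uniform over a norm ball. The dependence on the input dimension becomes polynomial in the first case and linear, up to logarithms, in the second. Guarantees that avoid it must use further information, such as the sums over filters in Ledent et al. (2021) or properties of the training algorithm.

## References

- Anthony, M.; Bartlett, P. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.
- Bartlett, P. 1998. The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory* 44.
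- Bartlett, P.; Mendelson, S. 2002. Rademacher and Gaussian complexities. *JMLR* 3.
- Ben-Sasson, E.; Sudan, M. 2008. Short PCPs with polylog query complexity. *SIAM J. Comput.* 38.
- Cormode, G.; Thaler, J.; Yi, K. 2011. Verifying computations with streaming interactive proofs. *PVLDB* 5.
- Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54.
- Feige, U.; Kilian, J. 1997. Making games short. *STOC*.
- Goldwasser, S.; Kim, M.; Vaikuntanathan, V.; Zamir, O. 2022. Planting undetectable backdoors in machine learning models. *FOCS*.
- Golowich, N.; Rakhlin, A.; Shamir, O. 2018. Size-independent sample complexity of neural networks. *COLT*.
- Gonon, A.; Brisebarre, N.; Riccietti, E.; Gribonval, R. 2024. A path-norm toolkit for modern networks. *ICLR*.
- Hanneke, S.; Shaeiri, A. 2026. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.
- Khim, J.; Loh, P.-L. 2018. Adversarial risk bounds via function transformation. arXiv preprint.
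- Ledent, A.; Mustafa, W.; Lei, Y.; Kloft, M. 2021. Norm-based generalisation bounds for multi-class convolutional neural networks. *AAAI*; arXiv:1905.12430.
- Li, B.; Li, Y. 2023. On the clean generalization and robust overfitting in adversarial training from two theoretical views. arXiv preprint.
- Long, P.; Sedghi, H. 2020. Generalization bounds for deep convolutional neural networks. *ICLR*.
- Lund, C.; Fortnow, L.; Karloff, H.; Nisan, N. 1992. Algebraic methods for interactive proof systems. *J. ACM* 39.
- Montasser, O. 2026. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- Montasser, O.; Hanneke, S.; Srebro, N. 2019. VC classes are adversarially robustly learnable, but only improperly. *COLT*.
- Mustafa, W.; Lei, Y.; Kloft, M. 2022. On the generalization analysis of adversarial learning. *ICML*.
- Rudelson, M.; Vershynin, R. 2006. Combinatorics of random processes and sections of convex bodies. *Ann. Math.* 164.
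- Sun, S.; Chen, W.; Wang, L.; Liu, X.; Liu, T.-Y. 2016. On the depth of deep neural networks: a theoretical view. *AAAI*.
- Vardi, G.; Shamir, O.; Srebro, N. 2022. The sample complexity of one-hidden-layer neural networks. *NeurIPS*.
- Xiao, J.; Fan, Y.; Sun, R.; Luo, Z.-Q. 2026. Adversarial Rademacher complexity of deep neural networks. *JMLR* 27.
- Xiao, J.; Sun, R.; Long, Q.; Su, W. 2024. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*.
- Yin, D.; Ramchandran, K.; Bartlett, P. 2019. Rademacher complexity for adversarially robust generalization. *ICML*.

## A Lower bounds for max pooling

### A.1 Proof of the lower bound in Theorem 1

Let $k$ be the largest power of two with $k\le m/70$. Then $k\ge2$ and $2^k\ge d^{1/280}$. We build a game with $I=\{0,1\}^k$ and $Q=4$.

**Step 1: the game.** Let $\mathbb F$ be the field with $256$ elements. The game has phases of lengths $j=k,k/2,\dots,2$.

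A phase of length $j$ starts with a table $Z:\{0,1\}^j\to\mathbb F$, an index $i\in\{0,1\}^j$, and a claim $c_0\in\mathbb F$ about $Z(i)$. The first phase starts with $Z=z$, the given index, and $c_0=1$. Let $\widetilde Z:\mathbb F^j\to\mathbb F$ be the multilinear extension of $Z$. Round $t=1,\dots,j$ runs as follows.

1. Max picks $a_t\in\mathbb F$, using four moves.
2. A coin $r_t\in\mathbb F$ is drawn.
3. Min picks $w_t\in\{0,1\}\subset\mathbb F$, using one move.

The claim is then updated to
$$c_t=c_{t-1}+a_t(r_t+w_t-i_t).$$
Call $c_t$ *true* if it equals $\widetilde Z(r_1+w_1,\dots,r_t+w_t,i_{t+1},\dots,i_j)$.

If $w=(w_1,\dots,w_j)$ has more than $j/10$ ones, Min forfeits, and the payoff is $1$ whatever happens later. The number of permitted vectors $w$ is at most $2^{H(1/10)j}\le2^{j/2}$, where $H$ is the binary entropy. Fix an injection of these vectors into $\{0,1\}^{j/2}$.

The next table has the entry $\widetilde Z(r+w')$ at each permitted $w'$, where $r=(r_1,\dots,r_j)$, and zeros elsewhere. The next index is the vector $w$ actually played, and the next claim is $c_j$. This transition preserves the truth or falsity of the claim. Each table depends only on $z$ and the coins.

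After the last phase the table has two entries. The sketch consists of these entries and all $2k-2$ coins, which makes $16k$ bits. From the initial index, the moves and the sketch, one can compute the final index and claim. The payoff is $1$ if Min has forfeited or the final claim is true, and $0$ otherwise. The game has $10k-10$ moves.

**Step 2: its value.** Once $a_t$ is chosen, consider the affine polynomial
$$D_t(X)=c_{t-1}+a_t(X-i_t)-\widetilde Z(r_1+w_1,\dots,r_{t-1}+w_{t-1},X,i_{t+1},\dots,i_j).$$
The claim $c_{t-1}$ is true exactly when $D_t(i_t)=0$. The claim $c_t$ is true exactly when $D_t(r_t+w_t)=0$.

If $z_i=1$, Max can always choose $a_t$ so that $D_t\equiv0$. Hence $\mathrm{Val}(z,i)=1$.

If $z_i=0$, let Min play $w_t=1$ exactly when $D_t(r_t)=0$. While the claim is false, $D_t$ is nonzero and has at most one root. The next claim is therefore false too, and Max wins only by a forfeit.

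Given the past, $w_t=1$ has probability at most $1/256$. A forfeit in the phase of length $j$ thus has probability at most
$$\binom jb256^{-b},\qquad b=\lfloor j/10\rfloor+1.$$
For $j=2,4,8$ these terms add up to $14/256$. For $j\ge16$ the values of $b$ are distinct and at least $2$, and each term is at most $(10e/256)^b\le9^{-b}$. Therefore
$$\mathrm{Val}(z,i)\le\tfrac{14}{256}+\tfrac1{72}<\tfrac1{12}.$$

**Step 3: shortening the sketch.** We use polynomial fingerprints. Suppose a game has a sketch $v$ of at most $3\ell$ bits. Identify the possible sketches with distinct polynomials of degree at most two over the field with $2^\ell$ elements.

Append two steps. Max announces a possible sketch $\hat v$, using at most $2\ell$ moves, and then a field element $\alpha$ is drawn. The new sketch is $(\alpha,v(\alpha))$. It has $2\ell$ bits and depends only on $z$ and the coins. The new payoff is
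$$\Pi(i,a,\hat v)\,\mathbf 1[\hat v(\alpha)=v(\alpha)].$$
Announcing $\hat v=v$ reproduces the old payoff, and any other announcement earns at most $2^{1-\ell}$ in expectation. By backward induction, the value does not decrease and increases by at most $2^{1-\ell}$.

Apply this first with $\ell=6k$. Then repeatedly replace $\ell$ by $\lceil2\ell/3\rceil$, ending with an application at $\ell=4$. For $\ell\ge5$ we have $4\le\lceil2\ell/3\rceil\le4\ell/5$, so the sequence reaches $4$ and its sum is at most $30k$.

We have added at most $60k$ moves, and raised the value by at most $\sum_{\ell\ge4}2^{1-\ell}=1/4$. The sketch now lies in $\{0,\dots,255\}$, and
$$\mathrm{Val}(z,i)=1\ \text{ if }z_i=1,\qquad\mathrm{Val}(z,i)\le\tfrac13\ \text{ if }z_i=0.$$
There are at most $2^{16k+30k}\le d$ coin sequences, which bounds the number of channels.

**Step 4: greyscale images.** Let Max announce the sketch once more, using four moves, with payoff $\Pi(i,a,\hat v)\mathbf 1[\hat v=v]$. The value is unchanged. The game has fewer than $70k\le m$ moves, so we can pad it to exactly $m-1$ with moves that are ignored.

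Proposition 6 gives images of side $2^{m-1}$ with $256$ channels. At each pixel at most one channel equals $1$, and the others equal $0$. Give the pixel the grey level $v/256$ if channel $v$ is active, and $-1$ if none is. Then enlarge every pixel to a constant $2\times2$ cell.

The first block of our network computes
$$h_v=\sigma(x-v/256),\qquad v=-1,\dots,256,$$
and its pooling undoes the enlargement. The filter $\frac14(h_{v-1}-2h_v+h_{v+1})$ has $\ell^1$ norm one and equals $2^{-10}$ times the original channel $v$.

Merge these filters into the first convolution of $f_z$, and multiply all offsets of $f_z$ by $2^{-10}$. View each $1\times1$ filter as a $3\times3$ filter, and add the output offset $-\frac23\cdot2^{-10}$. After multiplication by $2^{10}$, we obtain a member of $\mathcal F(2^{10})$ whose output on image $i$ is $\mathrm{Val}(z,i)-2/3$. It realises the labelling $z$ with margin $1/3$. ∎

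### A.2 Proof of the lower bound in Theorem 3

Put $\lambda=\log_2Q$. Let $p$ be a power of two in $[2m\lambda,4m\lambda)$, and let $h=\lfloor\lambda/(2\log_2p)\rfloor$. For large $Q$ we have $m\le h\le p$ and $p^{2h}\le Q$.

Fix $S\subset\mathbb F_p$ with $|S|=h$, and let $I=S^m\times[h]$. Given $z$, let $\widetilde z_j$ be the polynomial of degree less than $h$ in each variable that agrees with $z(\cdot,j)$ on $S^m$.

For the index $(i,j)$, start with $c_0=1$. In round $t=1,\dots,m$, Max picks a univariate polynomial $P_t$ of degree less than $h$. This takes one move, since $p^h\le Q$. A coin $r_t\in\mathbb F_p$ is then drawn, and $c_t=P_t(r_t)$.

The sketch is $(r,\widetilde z_1(r),\dots,\widetilde z_h(r))$, which takes at most $p^{m+h}\le Q$ values. The payoff is $1$ exactly when $P_t(i_t)=c_{t-1}$ for all $t$ and $c_m=\widetilde z_j(r)$.

If $z(i,j)=1$, Max wins by playing
$$P_t^*(X)=\widetilde z_j(r_1,\dots,r_{t-1},X,i_{t+1},\dots,i_m).$$
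If $z(i,j)=0$, a win requires a round in which $P_t\ne P_t^*$ but $P_t(r_t)=P_t^*(r_t)$. This has probability at most $mh/p\le1/2$.

Proposition 6, with the output offset $-3/4$, realises all labellings of $h^{m+1}$ images with margin $1/4$. For fixed $m$, the number $h$ is of order $\log d/\log\log d$. ∎

## B Upper bounds

### B.1 Proof of Proposition 7

Put $s=t/(2J)$. Consider pairs $(S,\lambda)$, where $S$ is a subset of the domain and $\lambda\in(s\mathbb Z)^S$. A set $P\subset\mathcal H$ *shatters* such a pair if, for every $S'\subset S$, some $h\in P$ satisfies $h\ge\lambda+s$ on $S'$ and $h\le\lambda$ on $S\setminus S'$. Let $\nu(P)$ count the shattered pairs, including the empty one.

We claim that $\nu(P)\ge\sqrt{|P|}$ whenever $P$ is nonempty and its elements are more than $t$ apart. We use induction on $|P|$, the case $|P|=1$ being clear.

If $|P|\ge2$, two independent uniform elements of $P$ are distinct with probability at least $1/2$. So at some point $\omega$ they differ by more than $t$ with probability at least $1/(2M)$. Let $\theta$ be a median of $h(\omega)$ for uniform $h\in P$. One of the events $h(\omega)>\theta+t/2$ and $h(\omega)<\theta-t/2$ has probability at least $1/(8M)$. By symmetry, assume it is the first.

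Let $\lambda_0$ be the least multiple of $s$ that is at least $\theta$. Put $\lambda_j=\lambda_0+js$ and $q_j=\mathbb P(h(\omega)>\lambda_j)$. Then
$$q_0\le\tfrac12,\qquad q_{J-1}\ge\tfrac1{8M}\ge2^{-2^{J-1}}.$$
Hence $q_{j+1}\ge q_j^2$ for some $j<J-1$. The sets $P_-=\{h:h(\omega)\le\lambda_j\}$ and $P_+=\{h:h(\omega)>\lambda_{j+1}\}$ are nonempty and disjoint, and
$$\sqrt{|P_-|}+\sqrt{|P_+|}\ge\big(\sqrt{1-q_j}+q_j\big)\sqrt{|P|}\ge\sqrt{|P|}.$$

A pair shattered by either set is shattered by $P$. A pair shattered by both cannot involve $\omega$, and adjoining $(\omega,\lambda_j)$ to it gives a further pair shattered by $P$ and by neither set. Thus $\nu(P)\ge\nu(P_-)+\nu(P_+)$, which proves the claim.

Suppose a pair with $|S|=k\le n$ is shattered. Choosing $S'$ according to the signs of the Gaussians gives
$$K\sqrt k\ge\frac s2\,\mathbb E\sum_{i\le k}|g_i|\ge\frac{sk}3.$$
So $k\le V:=36(JK/t)^2$. Since $V<n$ and restrictions of shattered pairs are shattered, every shattered pair has $|S|\le V$.

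Each point admits at most $1+2B/s$ levels, so $\nu(P)\le(1+M(1+2B/s))^V$. A maximal separated set is a $t$-cover, and the result follows. ∎

### B.2 Proof of Theorem 2

We may take $R=1$. We allow inputs in $[-2,2]^d$, which B.3 will need. All features are then bounded by $B=L+2$.

At each stage of the network, let $\mathcal H$ be the class of maps sending (image, position) to the value of one channel. These maps vanish at padding positions. We track a Gaussian constant $K$ for $\mathcal H$. At the input there are at most $d$ maps, so we may start with
$$K_0=B\sqrt{2\log(2d)}+1\ge B.$$

*Convolution.* Apart from its offset, a new channel lies in the convex hull of the classes $\pm\mathcal H\circ p_o$, of which there are at most $2d$. On $k$ points, the Gaussian supremum of each class has mean at most $K\sqrt k$ and is $B\sqrt k$-Lipschitz in $g$.

By Gaussian concentration, the largest of these suprema has mean at most $K\sqrt k+B\sqrt{2k\log(2d)}$. The offset adds at most $\sqrt k$. So $K$ increases by at most $K_0$.

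*ReLU.* By the Sudakov–Fernique inequality, $K$ does not increase.

*Pooling, first estimate.* We have $|\max_ja_j-\max_jb_j|^2\le\sum_j|a_j-b_j|^2$. The Sudakov–Fernique inequality therefore bounds the Gaussian average of the pooled class on $k$ points by that of $\mathcal H$ on at most $kQ$ points. A Gaussian constant up to $\infty$ is multiplied by at most $\sqrt Q$.

*Pooling, second estimate.* Let $K\ge B$ be a Gaussian constant up to $n$, and take $k\le n$ points. Their windows contain $M\le nQ$ points. A sup-norm cover of $\mathcal H$ on these gives one of the pooled class with the same radius.

Put $\alpha=7JK/\sqrt k$. For $t\ge\alpha$ we have $JB/t\le\sqrt n$, so Proposition 7 gives
$$\log\mathcal N_\infty(t)\le C(JK/t)^2\log(nQ).$$
If $\alpha<B$, Dudley's entropy integral bounds the Gaussian average of the pooled class by
$$C\alpha k+C\sqrt k\int_\alpha^B\sqrt{\log\mathcal N_\infty(t)}\,dt\le CJK\sqrt{k\log(nQ)}\,\log n.$$
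If $\alpha\ge B$, the trivial bound $Bk\le\alpha k$ suffices. Finally, $J\le C\log\log(nQ)$.

Use whichever pooling estimate is smaller at every pooling layer. The output class then has Gaussian constant at most $(L+1)K_0\Lambda^m$ up to $n$. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages, which proves the theorem. ∎

The upper bounds in Theorem 1 follow with $L=O(\log d)$ and $\Lambda^m\le2^m=\sqrt d$. The last factor is absent for average pooling.

For Theorem 3, take $n=C_m(\log d)^{m+1}(\log\log d)^{4m}$. For large $Q$ the second estimate gives $\Lambda^2=O_m(\log d\,(\log\log d)^4)$. A suitable $C_m$ therefore ensures $\mathfrak R_n\le1/64$.

### B.3 Proof of Theorem 5(a)

We use the following consequence of Theorem 10.1 of Anthony and Bartlett (1999). Suppose a class of real functions has, on any $2n$ points, a sup-norm cover of radius $\gamma/5$ and size at most $N$. Then, with probability at least $1-\delta$, every member $\varphi$ satisfies
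$$\mathbb P(\varphi\le0)\le\mathbb P_n(\varphi<\gamma)+\sqrt{8\log(2N/\delta)/n},$$
where $\mathbb P_n$ is the empirical measure.

Every $f\in\mathcal F_L(R)$ is $R$-Lipschitz in $\ell^\infty$. As in Mustafa et al. (2022), replace $[-\epsilon,\epsilon]^d$ by a grid of at most $(1+10R/\gamma)^d$ points. This changes robust margins by at most $\gamma/10$.

The $2n$ examples then give $M\le2n(1+10R/\gamma)^d$ inputs in $[-2,2]^d$. By B.2, the class has Gaussian constant $CRL^2\sqrt{\log d}$ up to $\infty$. Proposition 7 with $t=\gamma/10$ yields a cover of the robust margins with radius $\gamma/5$ and $\log N=\widetilde O(L^4R^2d/\gamma^2)$. ∎

## C Lower bounds for attacks

Since widths are unrestricted, $\mathcal F_L(R)$ is convex and symmetric. For $L\ge2$ it is contained in $\mathcal F_{L+1}(R)$, by inserting an identity layer before the output. Moreover, if $f_j\in\mathcal F_L(R_j)$, then
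$$b+\sum_ja_j\sigma(f_j)\in\mathcal F_{L+1}\Big(|b|+\sum_j|a_j|R_j\Big).$$
All norm estimates below follow from these rules.

Encode truth by $+1$ and falsity by $-1$. Round real numbers by their sign, with $0$ rounded to $+1$.

**Lemma 9.** *For every 3-CNF formula $\Psi$ there is a nonnegative $\mathrm{Pen}_\Psi\in\mathcal F_2(C)$ that vanishes at the satisfying assignments. At any real vector, it is at least the fraction of clauses violated by the rounded vector.*

*Proof.* For a clause whose literals have real values $\lambda_1,\lambda_2,\lambda_3$, set
$$\psi=\sigma(-\lambda_1-\lambda_2-\lambda_3-2)+\sum_{a=1}^3\big||\lambda_a|-1\big|.$$
This vanishes at a satisfying Boolean assignment.

If the rounding violates the clause, all $\lambda_a$ are at most $0$. The argument of $\sigma$ is then $1+\sum_a(|\lambda_a|-1)$, so $\psi\ge1$.

The identity $\big||\lambda|-1\big|=|\lambda-1|+|\lambda+1|-|\lambda|-1$ shows that $\psi\in\mathcal F_2(C)$. Let $\mathrm{Pen}_\Psi$ be the average of $\psi$ over the clauses. ∎

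### C.1 Proof of Theorem 5(b)

Let $N=2\lfloor d/\log^Cd\rfloor$. By random choice, there are $v_1,\dots,v_N\in\{\pm1\}^s$, with $s=O(\log d)$, any two of which differ in at least $s/4$ places. Take the uniform distribution on the points $x_i=(v_i,0)\in[-1,1]^d$, all labelled $+1$.

Given a sample, consider the circuit that accepts exactly the unsampled $v_i$. It has size $O(Ns)$. For large $C$, its formula $\Psi$ from Proposition 8 has $p\le d-s$ proof variables. Define
$$f(u)=\frac{8\gamma}\eta\,\mathrm{Pen}_\Psi\big(u_1,\dots,u_s,\;u_{s+1}/\epsilon,\dots,u_{s+p}/\epsilon\big)-\gamma .$$
Then $f\in\mathcal F_2(C\gamma/\epsilon)$.

Since $\epsilon<1$, an attack preserves the signs of the first $s$ coordinates. Around a sampled point the penalty is therefore at least $\eta/4$, so $f\ge\gamma$ there.

At an unsampled point, the attack can write $\epsilon\pi$ into the next $p$ coordinates for a satisfying proof $\pi$. This gives $f=-\gamma$. At least half of the points are unsampled. ∎

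### C.2 Proof of Theorem 4

Call $x$ *fresh* if $\|x-x_i\|_1\ge\epsilon d$ for all $i$. We construct $G\in\mathcal F_4(C\epsilon^{-3})$ with three properties:

- $G$ vanishes on each $U(x_i)$;
- $G$ vanishes on $[-1,1]^d\setminus E$;
- $G$ takes both values $\pm1$ on $U(x)$ for every fresh $x\notin E$.

Since $|f|\le(L+2)R$ on $[-2,2]^d$, the network $f'=f+(L+3)R\,G$ then proves the theorem.

**Construction.** Let $s=\lceil\log^2d\rceil$. For $a\le s$, draw independently and uniformly a coordinate $j_a\in[d]$, a threshold $\theta_a\in[-2,2]$ and a sign $\kappa_a$. Assume for now that the $j_a$ are distinct. Define
$$v_a(u)=\max\big\{-1,\min\{1,\,2(u_{j_a}-\theta_a)/\epsilon\}\big\}.$$

Say that $a$ is *frozen for $i$* if $|x_{i,j_a}-\theta_a|>\epsilon$. In that case put $b_{ia}=\mathrm{sign}(x_{i,j_a}-\theta_a)$.

Consider the circuit that accepts $v\in\{\pm1\}^s$ when, for every $i$, at least $\epsilon s/32$ positions frozen for $i$ have $v_a\ne b_{ia}$. It has size $O(ns)$. By the assumption on $n$, its formula $\Psi$ has $p\le d-2s-1$ proof variables.

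Let $\tau$ be the piecewise linear function with $\tau(j\epsilon)=(-1)^j$ for $j\in\mathbb Z$. It takes both values $\pm1$ on every closed interval of length $2\epsilon$. On $[-2,2]$ it has $O(1/\epsilon)$ pieces of slope $\pm2/\epsilon$, so it agrees there with a member of $\mathcal F_2(C\epsilon^{-2})$.

Apply $\tau$ to the first $p+s+1$ coordinates of $u$ other than the $j_a$. Call the results $\pi(u)\in[-1,1]^p$, $w(u)\in[-1,1]^s$ and $\zeta(u)\in[-1,1]$. Set
$$T=\frac{32}{\eta\epsilon}\mathrm{Pen}_\Psi(v,\pi)+\frac2s\sum_{a\le s}(1-\kappa_aw_a),\qquad G=\sigma(\zeta-T)-\sigma(-\zeta-T).$$
Then $G\in\mathcal F_4(C\epsilon^{-3})$. Both terms of $T$ are nonnegative. We have $G=0$ where $T\ge1$, and $G=\zeta$ where $T=0$.

**Training points.** Let $u\in U(x_i)$. Every position frozen for $i$ has $\mathrm{sign}\,v_a(u)=b_{ia}$. The rounding of $v(u)$ therefore differs from every accepted string in at least $\epsilon s/32$ places. Proposition 8 and Lemma 9 give $T(u)\ge1$, so $G(u)=0$.

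**Clean test points.** Fix $x\in[-1,1]^d$. The signs $\kappa_a$ are independent of $w(x)$. By Hoeffding's inequality, $\frac1s\sum_a\kappa_aw_a(x)\le1/2$ except with probability $e^{-s/8}$. In that case $T(x)\ge1$ and $G(x)=0$.

**Attacked test points.** Fix a fresh $x$, and draw further independent signs $\chi_a$. Put $u_{j_a}=x_{j_a}+\epsilon\chi_a$, unless this is at distance less than $\epsilon/2$ from $\theta_a$. In that case put $u_{j_a}=x_{j_a}-\epsilon\chi_a$. Either way, $v_a(u)\in\{\pm1\}$.

Fix $i$ and consider the event
$$\chi_ax_{i,j_a}+\epsilon\;<\;\chi_a\theta_a\;<\;\chi_ax_{j_a}+\epsilon/2 .$$
On this event, $a$ is frozen for $i$, $b_{ia}=-\chi_a$ and $v_a(u)=\chi_a$. Without conditioning on the $j_a$ being distinct, these events are independent over $a$. Each has probability
$$\frac18\cdot\frac1d\sum_{j\le d}\big(|x_j-x_{i,j}|-\epsilon/2\big)_+\;\ge\;\frac\epsilon{16}.$$
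By Chernoff's bound and a union bound, at least $\epsilon s/32$ of them occur for every $i$, except with probability $ne^{-\epsilon s/128}$. The circuit then accepts $v(u)$.

The attack can now use the remaining coordinates to make $\pi(u)$ a satisfying proof, to make $w(u)=\kappa$, and to give $\zeta(u)$ either value $\pm1$. Then $T(u)=0$ and $G(u)=\pm1$.

**Fixing the random choices.** Declare every $x$ bad if two of the $j_a$ coincide. Otherwise, declare $x$ bad if $G(x)\ne0$, or if $x$ is fresh and $G$ misses one of the values $\pm1$ on $U(x)$. For $d\ge d_0(\epsilon)$, each $x$ is bad with probability at most
$$s^2/d+e^{-s/8}+ne^{-\epsilon s/128}\le d^{-1/2}.$$
By Fubini's theorem, some choice of $(j_a,\theta_a,\kappa_a)_{a\le s}$ has a bad set $E$ with $\mu(E)\le d^{-1/2}$. Since $\mu(E)<1$, the $j_a$ are distinct for this choice, and $G$ has all three properties. ∎
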